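# A One-Lemma Proof of Convergence for Distributed Dual Averaging With Limited Communications

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a short, self-contained proof is given of the main theorem of Rao, Rini and Goldsmith on the *distributed coordinate dual averaging* (DCDA) algorithm. Existing proofs of bounds of this type use two analytic facts: the Lipschitz continuity of the proximal projection, and a regret theorem for centralized dual averaging. We use only the first. The next average of the dual variables is projected with the current step size, as if it belonged to one more node. The optimization error and the consensus error then follow from the same lemma, and the remaining term telescopes. The proof covers every norm, proximal function and non-increasing step size sequence, and it loses no constant.

## 1. Introduction

Minimizing an average of convex functions held by the nodes of a network is a basic problem in decentralized computation, going back to Tsitsiklis [1]. A distributed subgradient method for it is analyzed in [2]. Starting from the dual averaging method of Nesterov [3], Duchi et al. [4] introduce the distributed dual averaging (DDA) algorithm and bound its error by an optimization term plus a consensus term. Rao, Rini and Goldsmith [5] propose the DCDA algorithm, in which each coordinate has its own communication schedule. Their main theorem, [5, Th. 1], extends the bound of [4] to this setting and underlies all of their convergence rates.

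The proofs in [4, 5] compare the nodes with a centralized sequence. The distance to this sequence is controlled by the Lipschitz continuity of the projection. Its regret is controlled separately, through the convex conjugate of the proximal function. Lee et al. [6] and Hsieh et al. [7] follow the same plan for related algorithms and quote the regret theorem. A modular proof of that theorem, through an inductive lemma and a per-round stability estimate, is given by McMahan [8].

Another line of analysis relies on the be-the-leader argument of Kalai and Vempala [9]. Wan et al. [10] and Zhou et al. [11] apply it to decentralized online learning with a squared Euclidean regularizer. In addition to the Lipschitz lemma, they use a separate strong convexity estimate for the distance between consecutive leaders.

**Contributions:** We prove [5, Th. 1] from the Lipschitz lemma alone, and we include the short proof of that lemma. The regret theorem is replaced by a one-line comparison of two minima and one more application of the lemma.

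The ingredients are classical. The lemma appears in [3, Lem. 1] and [4, Lem. 5], and the comparison of minima is the be-the-leader step of [9]. The local losses are split as in [7]. Look-ahead points computed with the current regularizer occur in centralized online learning [8, 12]. Our contribution is the arrangement that gives the full theorem with a single strong convexity argument. The earlier proofs are not long, so the gain is the removal of one of their two analytic inputs rather than a new technique.

## 2. Problem formulation

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, and let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$. Each node $i\in V=\{1,\dots,n\}$ holds a convex function $f_i$ that is $L$-Lipschitz on $\mathcal X$. The objective is
$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathcal X .
$$
Time and space averages are written as $\hat c_i(T)=\frac1T\sum_{t=1}^T c_i(t)$ and $\bar c(t)=\frac1n\sum_{i=1}^n c_i(t)$.

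The *proximal function* $\psi$ is nonnegative, lower semicontinuous and 1-strongly convex on $\mathcal X$. That is, for $p,q\in\mathcal X$ and $s\in[0,1]$,
$$
\psi((1-s)p+sq)\le(1-s)\psi(p)+s\psi(q)-\tfrac12s(1-s)\|p-q\|^2. \tag{1}
$$
Differentiability is not required. For $a>0$, the proximal projection is
$$
\Pi_a(z)=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle z,x\rangle+\frac{\psi(x)}{a}\Big\}.
$$

**The DCDA algorithm:** Fix step sizes $\alpha(0)\ge\alpha(1)\ge\dots>0$. Start from dual variables with $\bar z(1)=0$, for instance $z_i(1)=0$ for all $i$. At time $t\ge1$, node $i$ computes
$$
x_i(t)=\Pi_{\alpha(t-1)}(z_i(t)) \tag{2}
$$
and a subgradient $g_i(t)\in\partial f_i(x_i(t))$, with $\|g_i(t)\|_*\le L$ as in [4, 5]. It then updates each coordinate $k$ by
$$
[z_i(t+1)]_k=\sum_{j=1}^nP^k_{ij}(t)[z_j(t)]_k+[g_i(t)]_k. \tag{3}
$$

The matrices $P^k(t)$ are doubly stochastic and otherwise arbitrary. The static, round robin and randomized schemes of [5] are therefore all included. Since the columns of $P^k(t)$ sum to one, averaging (3) over $i$ gives
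$$
\bar z(t+1)=\bar z(t)+\bar g(t). \tag{4}
$$
No other property of the network is used.

## 3. Main results

**Theorem 1.** *Let $x_i(t)$ and $z_i(t)$ follow (2) and (3). For every $T\ge1$, $x^*\in\mathcal X$ and $i\in V$,*
$$
\begin{aligned}
f(\hat x_i(T))-f(x^*)\le{}&\frac{\psi(x^*)}{T\alpha(T-1)}+\frac1T\sum_{t=1}^T\alpha(t-1)\|\bar g(t)\|_*^2\\
&+\frac{2L}{nT}\sum_{t=1}^T\sum_{j=1}^n\alpha(t-1)\|\bar z(t)-z_j(t)\|_*\\
&+\frac LT\sum_{t=1}^T\alpha(t-1)\|\bar z(t)-z_i(t)\|_* .
\end{aligned} \tag{5}
$$

The proof is in App. A. Since $\alpha(T-1)\ge\alpha(T)$, the first term can be replaced by the customary $\psi(x^*)/(T\alpha(T))$. This gives [5, Th. 1] in the form derived in [5, App. A]. The printed statement in [5] differs from that form in four respects:

- **Unbound indices:** the $t$ in its first term stands for $T$, and the $j$ in its last term stands for $i$.
- **Normalization:** $f$ is introduced as a sum, but the proof treats it as an average. For the sum, the right side of (5) is multiplied by $n$.
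- **Consensus weights:** these are printed as $\alpha(t)$, while the proof and the later rates use $\alpha(t-1)$. If the algorithm is instead indexed as $x_i(t)=\Pi_{\alpha(t)}(z_i(t))$, then Th. 1 for the shifted step sizes implies the bound with the printed weights.
- **Initialization:** the condition $\bar z(1)=0$ is used but left implicit.

The examples in Sec. 4 show that the last three corrections are necessary.

To see the idea of the proof, consider the following chain of dual vectors at time $t$:
$$
z_i(t)\;\longrightarrow\;z_j(t)\;\longrightarrow\;\bar z(t)\;\longrightarrow\;\bar z(t+1).
$$
We project all four by the *same* map $\Pi_{\alpha(t-1)}$, so one Lipschitz bound controls every link. The first two links give the consensus terms of (5). The third has length $\|\bar g(t)\|_*$ and gives the gradient term. At the end of the chain, the linearized loss is at most the increment of a minimum value, and these increments telescope.

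Keeping the step size fixed along the chain matters. The usual leader $\Pi_{\alpha(t)}(\bar z(t+1))$ can differ from $\Pi_{\alpha(t-1)}(\bar z(t))$ even when $\bar g(t)=0$, so the Lipschitz lemma does not compare these two points.

The table lists what each approach needs beyond the Lipschitz lemma and a telescoping sum, once quoted results are unfolded.

| Approach | Additional ingredients |
|---|---|
| Conjugate analysis [4, 5] | The conjugate of $\psi$, its gradient, a second-order upper bound on it, and the Fenchel–Young inequality |
| Quoted regret theorem [6, 7], proved as in [8] | A strong convexity bound on each per-round stability term |
| Be-the-leader [10, 11], Euclidean case | A strong convexity bound for consecutive leaders |
| App. A | None |

The same argument, applied to a subdivided last link, also gives the constant $1/2$ of [4, Th. 1]. This refinement is not needed for [5, Th. 1].

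**Lemma 1. Halved gradient term:** *The bound (5) holds with $\frac12\|\bar g(t)\|_*^2$ in place of $\|\bar g(t)\|_*^2$.*

### 3.1. Variations of the DCDA algorithm

Stochastic gradients, channel noise and quantization each add an error to (4). One pathwise statement covers all three.

**Lemma 2. Perturbed updates:** *Suppose that (2) holds, that $\bar z(1)=0$, and that $\bar z(t+1)=\bar z(t)+\bar g(t)+\xi(t)$ for arbitrary vectors $\xi(t)$. Then (5) holds with $\bar g(t)+\xi(t)$ in place of $\bar g(t)$, and with the following term added to its right side:*
$$
\frac1T\sum_{t=1}^T\big\langle\xi(t),\,x^*-\Pi_{\alpha(t-1)}(\bar z(t))\big\rangle. \tag{6}
$$

For example, let $\mathcal X$ have diameter at most $R$, and let the nodes use conditionally unbiased subgradient estimates of dual norm at most $L$. The summands in (6) are then martingale differences bounded by $2LR$. By the Azuma–Hoeffding inequality, (6) is at most $LR\sqrt{8\log(1/\delta)/T}$ with probability at least $1-\delta$. This is the stochastic gradient penalty obtained in [5].

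## 4. Numerical Examples

Three exact computations justify the corrections listed after Th. 1. In each, $\mathcal X=\mathbb R$, $L=1$ and $\psi(x)=x^2/2$, so that $\Pi_a(z)=-az$.

**Normalization:** Take $f_j(x)=|x-1|$ and $z_j(1)=0$ for all $j$, with $\alpha\equiv1$, $x^*=1$ and $T=1$. The right side of (5) is $3/2$. The error of the sum $\sum_jf_j$ is $n$, which is larger whenever $n\ge2$.

**Consensus weights:** Take $n=T=2$, $f_1(x)=f_2(x)=|x|$, $x^*=0$ and $z_1(1)=z_2(1)=0$. Choose $g_1(1)=1$ and $g_2(1)=-1$. Then $z_1(2)=1$, $z_2(2)=-1$ and $\bar g(1)=\bar g(2)=0$, and the error at node 1 is $\alpha(1)/2$. With weights $\alpha(t)$, the bound would be $3\alpha(2)/2$. It fails when $\alpha(2)<\alpha(1)/3$.

**Initialization:** Take $n=T=1$, $f(x)=\max(x,-x/2)$, $\alpha\equiv1$ and $x^*=0$. Let $z_1(1)=1$, as would result from an uncounted round with $z_1(0)=0$ and $g_1(0)=1$. The error is $1/2$, while the right side of (5) is $1/4$.

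## 5. Conclusion

We derived the basic convergence bound for the DCDA algorithm from the Lipschitz continuity of the proximal projection. When the next dual average is projected with the current step size, a step in time is bounded in the same way as a disagreement between two nodes. A separate regret analysis is then unnecessary.

## APPENDIX

### Appendix A: Proof of Th. 1

**Lemma A.** $\|\Pi_a(z)-\Pi_a(z')\|\le a\|z-z'\|_*$.

*Proof.* Let $p=\Pi_a(z)$, $q=\Pi_a(z')$, $v=q-p$ and $0<s<1$. Compare the minimizer $p$ with $p+sv$, and the minimizer $q$ with $q-sv$. Adding the two inequalities and applying (1) gives
$$
as\langle z-z',v\rangle\ \ge\ \psi(p)+\psi(q)-\psi(p+sv)-\psi(q-sv)\ \ge\ s(1-s)\|v\|^2 .
$$
Divide by $s$ and let $s\to0$ to obtain $\|v\|^2\le a\|z-z'\|_*\|v\|$. ∎

*Proof of Th. 1.* Set $m(0)=0$ and, for $t\ge1$,
$$
m(t)=\min_{x\in\mathcal X}\Big\{\langle\bar z(t+1),x-x^*\rangle+\frac{\psi(x)}{\alpha(t-1)}\Big\}.
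$$
Fix $t\ge1$ and drop the argument $t$ from $x_j,z_j,g_j,\bar z,\bar g$. Put
$$
a=\alpha(t-1),\qquad y=\Pi_a(\bar z),\qquad w=\Pi_a(\bar z+\bar g).
$$
By (4), the minimum $m(t)$ is attained at $w$, so
$$
m(t)-\langle\bar g,w-x^*\rangle=\langle\bar z,w-x^*\rangle+\frac{\psi(w)}{a}\ \ge\ m(t-1). \tag{7}
$$
The inequality uses $\psi\ge0$, together with $a\le\alpha(t-2)$ if $t\ge2$ and $\bar z(1)=0$ if $t=1$.

Since $f_j$ is $L$-Lipschitz and $g_j\in\partial f_j(x_j)$,
$$
f_j(x_i)-f_j(x^*)\le L\|x_i-x_j\|+\langle g_j,x_j-x^*\rangle .
$$
Write $x_j-x^*=(x_j-y)+(y-w)+(w-x^*)$ and average over $j$:
$$
f(x_i)-f(x^*)\le\frac Ln\sum_{j=1}^n\big(\|x_i-x_j\|+\|x_j-y\|\big)+\langle\bar g,y-w\rangle+\langle\bar g,w-x^*\rangle. \tag{8}
$$
The points $x_i,x_j,y,w$ are the images under $\Pi_a$ of $z_i,z_j,\bar z,\bar z+\bar g$. Lem. A and (7) therefore give
$$
f(x_i)-f(x^*)\le\frac{aL}n\sum_{j=1}^n\big(\|z_i-z_j\|_*+\|z_j-\bar z\|_*\big)+a\|\bar g\|_*^2+m(t)-m(t-1).
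$$

Use $\|z_i-z_j\|_*\le\|\bar z-z_i\|_*+\|\bar z-z_j\|_*$ and sum over $t=1,\dots,T$. The last two terms telescope to $m(T)$, and the choice $x=x^*$ shows that $m(T)\le\psi(x^*)/\alpha(T-1)$. Dividing by $T$ and using the convexity of $f$ yields (5). ∎

### Appendix B: Proof of Lem. 1

Keep the notation of App. A and fix an integer $N\ge1$. For $k=0,\dots,N$, let $\mu_k$ be the minimum over $\mathcal X$ of $\langle\bar z+\frac kN\bar g,x-x^*\rangle+\psi(x)/a$. It is attained at $w_k=\Pi_a(\bar z+\frac kN\bar g)$. We have $\mu_N=m(t)$ and, as in (7), $\mu_0\ge m(t-1)$.

Using $w_k$ as a competitor in $\mu_{k-1}$ and then applying Lem. A, we get
$$
\mu_k-\mu_{k-1}\ge\frac1N\langle\bar g,w_k-x^*\rangle\ge\frac1N\langle\bar g,y-x^*\rangle-\frac{ak}{N^2}\|\bar g\|_*^2 .
$$
Summing over $k=1,\dots,N$ and letting $N\to\infty$ gives
$$
\langle\bar g,y-x^*\rangle\le\frac a2\|\bar g\|_*^2+m(t)-m(t-1).
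$$
The left side is the sum of the last two terms of (8). The rest of App. A is unchanged. ∎

### Appendix C: Proof of Lem. 2

Put $h=\bar g+\xi(t)$ and redefine $w=\Pi_a(\bar z+h)$. Then (7) holds with $h$ in place of $\bar g$. Inequality (8) still holds, and its last two terms add up to
$$
\langle h,y-w\rangle+\langle h,w-x^*\rangle+\langle\xi(t),x^*-y\rangle .
$$
By Lem. A and (7), this is at most $a\|h\|_*^2+m(t)-m(t-1)+\langle\xi(t),x^*-y\rangle$. Summing over $t$ as in App. A proves the claim. ∎
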